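# Gaussian Sampling of One Spiking Layer Can Need Exponential Width, Even for Orthonormal Integrated Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex training of spiking neural networks solves a program over spike patterns sampled with Gaussian weights. Udupi et al. (2026) proved that on $n$ sequences about $n/\lambda$ patterns approximate the optimum within a factor of about $\sqrt{n/\lambda}$, where $\lambda$ is the least eigenvalue of the spike kernel. They noted the lack of a bound on $1/\lambda$ polynomial in the horizon $T$. We show that no bound polynomial in $n$ and $T$ exists for one layer of leaky integrate-and-fire neurons with subtractive reset, even when the final integrated inputs are orthonormal.

For every fixed leak in $(2^{-1/5},1)$, non-negative threshold and positive reset, we construct such data over a fixed finite alphabet, with $T$ polynomial in $n$. Two neurons fit the labels, yet with high probability the sampled program returns the zero network until the width is $e^{\Omega(n)}$. On a second family the approximation factor is $e^{\Omega(\sqrt n)}$ at the certified width. The two families show that both powers of $\lambda$ in the guarantee are optimal. Conversely, for fixed neuron parameters, orthonormal integrated inputs always give $\lambda\ge\max\{e^{-O(n)},n^{-O(T)}\}$.

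## 1 Introduction

A leaky integrate-and-fire (LIF) neuron accumulates its input in a decaying membrane potential. When the potential passes a threshold, the neuron spikes and a fixed reset is subtracted. Spiking neural networks (SNNs) built from these neurons are hard to train by gradients, because their outputs are piecewise constant in the hidden weights.

Udupi et al. (2026) showed that regularized training of parallel SNNs has the value of a convex program with one variable for each realizable spike pattern. Their algorithm draws Gaussian hidden weights, called *witnesses*, and solves the program over the patterns these produce. Its guarantee depends on the least eigenvalue $\lambda$ of the kernel of one witness.

The guarantee is efficient only if $\lambda$ is not too small. For one LIF layer, Udupi et al. prove $\lambda>0$ when the leaky-integrated inputs are non-zero and their final values are pairwise non-collinear. They bound $\lambda$ only near the limit in which the threshold and reset vanish, and they point out that a bound polynomial in the horizon is missing (their Appendix E.3). Such a bound is plausible. It holds for threshold units on well-separated inputs, and the reset moves the threshold by a bounded amount, however long the sequence is.

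We show that this bounded movement can make $\lambda$ exponentially small. We work with *orthonormal* data, meaning that the integrated inputs at the final step are orthonormal. This rules out the trivial causes of a small eigenvalue, namely weak inputs and nearly equal inputs. Without the reset, $O(n\log n)$ witnesses suffice on such data. With it, the earlier inputs can make one neuron's responses to $n$ separately processed sequences obey an exact linear law, except with exponentially small probability.

We prove the following for one hidden layer with fixed leak, threshold and reset. The first three results assume a leak above $2^{-1/5}\approx0.871$, which includes the range $0.9$ to $0.995$ used by Udupi et al.

- **A programmable random neuron.** Inputs from a finite alphabet can make an LIF neuron with Gaussian weights and no bias evaluate a decision list of CNF formulas in its own weights. The result decides its final spike whenever one weight lies in a fixed interval (Lemma 3.1).
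- **Exponential width.** On orthonormal data with polynomial horizon, the sampled program can need $e^{\Omega(n)}$ witnesses to return anything other than zero. The width it needs is $1/\lambda$ up to a polynomial factor (Theorem 3.3).
- **Exponential approximation factor.** On other such data, the factor is $\lambda^{-1/2}=e^{\Theta(\sqrt n)}$ up to a polynomial factor. It stays this large up to any prescribed width polynomial in $1/\lambda$ (Theorem 3.4).
- **Matching bounds.** For every leak, orthonormal data satisfy $\lambda\ge e^{-O(n)}$ and $\lambda\ge n^{-O(T)}$ (Theorem 3.6). At threshold zero, $1/\lambda$ is polynomial on all orthonormal data exactly when the reset is $O(\sqrt{\log n/n})$ (Corollary 3.7).

## 2 Related Works

### 2.1 Sampled Convex Programs and Random Features

Ergen et al. (2023) gave convex formulations of threshold networks, and Kim and Pilanci (2024) analysed sampled relaxations for ReLU networks. Udupi et al. (2026) give the guarantee for LIF witnesses that we study. They also show that $\lambda\to0$ as the input gain tends to zero, because the neuron stops firing. In our examples with fixed parameters, every sequence has a firing probability bounded away from $0$ and $1$.

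For neurons without memory, pairwise separation controls the kernel (Panigrahi et al., 2020). The closest result is due to Becchetti et al. (2026). They consider positively homogeneous non-polynomial activations and inputs whose lines meet at angles of at least $\vartheta$. A Gaussian feature column then leaves any fixed proper subspace with probability at least $\vartheta/4\pi$, which is $1/8$ for orthonormal inputs. For LIF features we show that this probability can be $e^{-\Omega(n)}$.

### 2.2 Dynamics and Computation in One Neuron

Periodic firing of contracting neuron models is classical (Nagumo and Sato, 1972). Nguyen et al. (2025) and Yang (2026) prove quadratic bounds on the number of spike trains under subtractive reset, as a static input or the initial potential varies.

We borrow four ideas from other areas.

- Order-preserving maps on a few states can evaluate constant-depth formulas (Barrington et al., 1998).
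- A fixed list of logarithmic-size samples can count approximately in constant depth (Ajtai, 1983; see Goldreich, 2023).
- Chains of doubling relations give ill-conditioned binary matrices (see Alon and Vu, 1997).
- The three-circles theorem bounds the cost of undoing noise (as in Moitra and Saks, 2013).

The new step is to run such a computation in the reset of a neuron whose weights we do not choose, accurately enough that different sequences cancel exactly.

## 3 Limits of Gaussian Witnesses

We fix the model in §3.1 and program a random neuron in §3.2. The lower bounds on width and approximation factor follow in §3.3, and §3.4 limits how much worse an example can be.

### 3.1 The Sampled Program on Orthonormal Data

The *knobs* are a leak $\beta\in(0,1)$, a threshold $\theta\ge0$ and a reset $R>0$. Constants may depend on the knobs unless we say otherwise. A witness is $w\sim N(0,I_d)$. On a sequence $x^1,\dots,x^T\in\mathbb R^d$ it runs
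$$u^t=\beta u^{t-1}+\langle x^t,w\rangle-Rs^{t-1},\qquad s^t=\mathbb I\{u^t>\theta\},\qquad u^0=s^0=0 .$$
The case $\theta=R$ is the reservoir unit of Udupi et al. The case $\theta=0$ is their one-layer LIF unit, with the weight scale absorbed into the inputs. Ties have probability zero in our constructions, so the convention at equality is immaterial.

Define the *integrated input* $z^t=\sum_{j\le t}\beta^{t-j}x^j$ and the *trace* $r^t=\sum_{j<t}\beta^{t-1-j}s^j$. Then
$$s^t=\mathbb I\{\langle z^t,w\rangle>\theta+Rr^t\},\qquad r^{t+1}=\beta r^t+s^t,\qquad r^1=0. \tag{1}$$
We specify sequences through $z^t$, since $x^t=z^t-\beta z^{t-1}$.

For $n$ sequences, let $a\in\{0,1\}^n$ collect the final spikes. Put $\mathbf K=\mathbb E[aa^\top]$ and $\lambda=\lambda_{\min}(\mathbf K)$. The trace lies in $[0,1/(1-\beta))$. With $\Delta=R/(1-\beta)$ this gives
$$\mathbb I\{\langle z_i^T,w\rangle>\theta+\Delta\}\ \le\ a_i\ \le\ \mathbb I\{\langle z_i^T,w\rangle>\theta\}. \tag{2}$$

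Let $A\in\{0,1\}^{n\times m}$ hold $m$ independent patterns. For labels $y$, let $p_m^\star=\min\{\|\alpha\|_1:A\alpha=y\}$, with value $+\infty$ if there is no solution. Let $p^\star$ be the same minimum over all realizable patterns. Theorem 3.6 of Udupi et al., with their bounds on its constants, states that
$$m\ge\frac{8n\ln(n/\delta)}{\lambda}\quad\Longrightarrow\quad \Pr\Big(p_m^\star\le\sqrt{2n/\lambda}\;p^\star\Big)\ge1-\delta. \tag{3}$$

A dataset is **orthonormal** if $z_1^T,\dots,z_n^T$ are orthonormal. By (2), every pattern is then realizable. Labels $y\in\{\pm1\}^n$ with both signs are a difference of two patterns and have $p^\star=2$. If the reset were removed, the $a_i$ would be independent and $\lambda$ would be a constant.

### 3.2 Programming a Neuron with Random Weights

Given levels $0<\ell_0<\ell_1$, the *type* of coordinate $j$ of $w$ is
$$\tau_j=0\ \text{ if } w_j\le\ell_0,\qquad \tau_j=*\ \text{ if } \ell_0<w_j\le\ell_1,\qquad \tau_j=1\ \text{ if } w_j>\ell_1 .$$
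A *literal* is a condition $w_j>\ell$ or $w_j\le\ell$ with $\ell\in\{\ell_0,\ell_1\}$. A *CNF list* is a list of pairs $(G,o)$, where $G$ is a conjunction of disjunctions of literals and $o\in\{0,1\}$. Its value is the $o$ of the first true $G$, or $0$ if there is none. Its size counts pairs, clauses and literals.

For a finite set $\mathcal A\subset\mathbb R\setminus\{0\}$, a dataset is **$\mathcal A$-simple** if $z_i^T=e_i$ and every $z_i^t$ is an element of $\mathcal A$ times a standard basis vector. Such data are orthonormal. Each input $x_i^t$ has at most two non-zero entries, taken from a finite alphabet.

**Lemma 3.1 (Programming).** *Let $2^{-1/5}<\beta<1$. There are levels $\ell_0,\ell_1$ and a finite set $\mathcal A$, depending only on the knobs, with the following property. Let $n$ be large, let $n\le d\le2n$, and let $F_1,\dots,F_n$ be CNF lists of size at most $S$. Then there is an $\mathcal A$-simple dataset with $T=O(nS)$ on which, with probability at least $1-e^{-n}$, for all $i\le n$,*
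$$a_i=\tau_i\ \text{ if }\tau_i\ne *,\qquad a_i=F_i(\tau)\ \text{ if }\tau_i=* .$$

The proof (Appendix A) stores a state in the phase of a firing cycle of period five. Controlling the phase requires a known constant input, which a neuron without bias lacks. We arrange that the computation matters only when $w_i$ lies in a short interval, and there $w_i$ serves as the constant.

A constant fraction of the final spikes is thus under our control. We use it to cancel the fluctuations of all the others.

**Proposition 3.2 (Conservation law).** *Let $2^{-1/5}<\beta<1$. There are constants $c_1\in(0,1)$ and $C$ such that the following holds for all large $N$, all $1\le J\le N$ and $\sigma\in\{0,1\}$. Let $n=2JN$, and let $v\in\mathbb Z^n$ take each of the values $\pm1,\pm2,\pm4,\dots,\pm2^{J-1}$ exactly $N$ times. There is an $\mathcal A$-simple dataset with $d\le2n$ and $T\le n^C$ such that*
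$$\text{(i)}\ \ \Pr(v^\top a\ne\sigma)\le e^{-c_1N},\qquad\qquad \text{(ii)}\ \ \lambda\ge\frac{\Pr(v^\top a\ne0)}{n^7\,\|v\|_2^2}.$$

Appendix B has the proof. Part (ii) says that the law in (i) is the only source of a small eigenvalue. This lets us compare the examples with (3).

### 3.3 The Width and the Approximation Factor

**Theorem 3.3 (Exponential width).** *Let $2^{-1/5}<\beta<1$, $\theta\ge0$ and $R>0$. There are $c,C>0$ such that for every large even $n$ there is an $\mathcal A$-simple dataset with $d\le2n$, $T\le n^C$ and balanced labels $y\in\{\pm1\}^n$, for which $\varepsilon:=\Pr(y^\top a\ne0)$ satisfies*
$$\varepsilon\le e^{-cn},\qquad n^{-8}\varepsilon\le\lambda\le n\varepsilon .$$
*With probability at least $1-m\varepsilon$, we have $p^\star_m=+\infty$, and $\alpha=0$ is the unique minimizer of*
$$\sum_{i}\mathcal L\big(y_i(A\alpha)_i\big)+\beta_{\rm reg}\|\alpha\|_1$$
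*for every convex $\mathcal L:\mathbb R\to\mathbb R$ and every $\beta_{\rm reg}>0$.*

*Proof.* Apply Proposition 3.2 with $J=1$, $\sigma=0$ and $y=v$. This gives $\varepsilon\le e^{-c_1n/2}$ and $\lambda\ge n^{-8}\varepsilon$. Also $\lambda\le\mathbb E(y^\top a)^2/n\le n\varepsilon$.

With probability at least $1-m\varepsilon$ we have $y^\top A=0$, so $A\alpha=y$ has no solution. The margins $y_i(A\alpha)_i$ then sum to zero for every $\alpha$. By Jensen's inequality the loss is at least $n\mathcal L(0)$, its value at $\alpha=0$. The penalty makes this minimizer unique. ∎

The theorem covers the squared, hinge and logistic losses. A non-zero network with probability $1/2$ requires $m\ge1/(2\varepsilon)\ge1/(2n^8\lambda)$. So the power of $\lambda$ in the width of (3) cannot be lowered, whatever polynomial in $n$ and $T$ multiplies it.

Paying for that width does not ensure a good approximation.

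**Theorem 3.4 (Exponential factor).** *Let $2^{-1/5}<\beta<1$, $\theta\ge0$ and $R>0$, and fix $\gamma\ge2$. For infinitely many $n$ there is an $\mathcal A$-simple dataset with $d\le2n$, $T\le n^C$, balanced labels in $\{\pm1\}^n$ and $\lambda=e^{-\Theta(\sqrt n)}$, such that for every $m\le\lambda^{-\gamma}$,*
$$\Pr\big(p_m^\star\ge n^{-4}\lambda^{-1/2}\,p^\star\big)\ge1-\lambda .$$

*Proof.* Apply Proposition 3.2 with $\sigma=1$ and $J=\lfloor c_1N/(4\gamma+4)\rfloor$, so that $n=\Theta(N^2)$. Let $y=\operatorname{sign}(v)$. Part (ii) and the Rayleigh quotient of $v$ give
$$\tfrac12n^{-7}\|v\|_2^{-2}\ \le\ \lambda\ \le\ \|v\|_2^{-2}+ne^{-c_1N}.$$
Since $4^{J-1}\le\|v\|_2^2\le n4^J$, we get $\lambda=e^{-\Theta(\sqrt n)}$ and, for large $N$, $e^{-c_1N}\le\lambda^{\gamma+1}$.

With probability at least $1-\lambda$, all $m$ columns therefore satisfy $v^\top a=1$. Any solution of $A\alpha=y$ then has
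$$\|\alpha\|_1\ge v^\top A\alpha=\|v\|_1\ge\|v\|_2\ge(2n^7\lambda)^{-1/2}.$$
Finally, $p^\star=2$. ∎

For fixed $\delta$ and large $n$, the range $m\le\lambda^{-\gamma}$ includes the width in (3). At that width the upper and lower bounds on $p_m^\star/p^\star$ differ by a polynomial in $n$, while both are exponential in $\sqrt n$.

At threshold zero, a simpler construction works for every leak and has cubic horizon. It gives up the finite alphabet.

**Theorem 3.5 (Every leak at threshold zero).** *Let $\theta=0$, $\beta\in(0,1)$ and $R>0$, and put $\pi_R=\Pr(\beta R/2<w_1\le\beta R)$. For every even $n\ge4$ there is an orthonormal dataset with $d=n$ and $T\le C_\beta n^3$, and balanced labels $y\in\{\pm1\}^n$, such that*
$$\lambda/n\ \le\ \Pr(y^\top a\ne0)\ \le\ 4e^{-\pi_R^2n/4}+n^2e^{-n}.$$
*The constant $C_\beta$ depends only on $\beta$.*

Appendix C has the proof.

**General position.** The data of Theorems 3.3 and 3.4 satisfy assumption (A) of Udupi et al. Their stronger assumption (L1) can be met in all three theorems by perturbing the $z_i^t$ with $t<T$. Ties have probability zero, so a sufficiently small perturbation changes the law of $a$ arbitrarily little. It preserves orthonormality, though not the finite alphabet.

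### 3.4 How Small the Kernel Can Be

**Theorem 3.6 (Lower bounds on $\lambda$).** *Let $\beta\in(0,1)$, $\theta\ge0$ and $R>0$, and put $p_\theta=\Pr(w_1>\theta)$. Every orthonormal dataset with $n\ge2$ satisfies the following.*

*(a) For every horizon, $\lambda\ge\frac1{12}p_\theta^2(1-p_\theta)^2\,e^{-\Delta^2n}$.*

*(b) If each sequence spans a subspace of dimension at most $k$, then $\lambda\ge n^{-Ck}$, where $C$ depends only on the knobs. In particular, $\lambda\ge n^{-CT}$.*

Appendix D has the proof. By (a) and (3), width $e^{O(n)}$ always suffices, so the exponent in Theorem 3.3 has the largest possible order. By (b), the width is polynomial in $n$ at every fixed horizon, so the examples must use a growing horizon.

**Corollary 3.7 (The critical size of the reset).** *Fix $\theta=0$ and $\beta\in(0,1)$, and let the reset $R_n\le1$ depend on the even integer $n$. Then $\lambda\ge n^{-O(1)}$ holds on all orthonormal datasets if and only if $R_n=O(\sqrt{\log n/n})$.*

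*Proof.* Sufficiency is Theorem 3.6(a). For necessity, $\pi_R\ge\beta R/9$ when $R\le1$. If $nR_n^2/\log n$ is unbounded, Theorem 3.5 makes $\lambda$ smaller than every inverse polynomial along a subsequence. ∎

## 4 Conclusion

A bounded subtractive reset can raise the number of Gaussian witnesses needed by one LIF layer from $O(n\log n)$ to $e^{\Theta(n)}$ on orthonormal data. For leaks above $2^{-1/5}$, the kernel guarantee has the right dependence on $\lambda$ in both width and approximation factor. At fixed knobs in this range, a guarantee polynomial in $n$ and $T$ must make assumptions about the input history. Appendix E lists what our results do not cover.

# Appendix

## A Proof of Lemma 3.1

### A.1 Five states in the trace

The *cut* at $q\in\mathbb R$ is the step $r\mapsto\beta r+\mathbb I\{r<q\}$. A *word* is a finite sequence of cuts. It is *safe* at $r$ if the trajectory from $r$ never equals the current cut. In that case, sufficiently small changes of $r$ and of the cuts change no spike, and the endpoint moves by at most the change in $r$.

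Define
$$\omega_l=\frac{\beta^{4-l}}{1-\beta^5}\quad(l=0,\dots,4),\qquad q^*=\frac{\omega_0+\omega_1}2,\qquad \eta^*=\frac{\omega_1-\omega_0}8 .$$
The $\omega_l$ increase with $l$. They satisfy $\beta\omega_l=\omega_{l-1}$ for $l\ge1$ and $\beta\omega_0+1=\omega_4$. Hence, with indices modulo 5,
$$\text{any cut within }\eta^*\text{ of }q^*\text{ maps }\ \omega_l+e\ \mapsto\ \omega_{l-1}+\beta e\qquad(|e|\le2\eta^*). \tag{4}$$

*Intuition.* A cut makes the lowest traces spike and sends them to the top. Letting five classes spike in turn contracts each class to one point of the cycle.

**Lemma A.1 (Sorting).** *Let $P\subset[0,\infty)$ be finite and let $\varphi:P\to\{0,\dots,4\}$ be non-decreasing. Some word is safe at every $r\in P$ and takes each such $r$ to within $\eta^*$ of $\omega_{\varphi(r)}$.*

*Proof.* Apply the cut $-1$ until all values are below $\delta=\beta^3(1-\beta)$. This causes no spike and preserves order. We then choose cuts so that at step $j=0,1,2,\dots$ exactly the class $\varphi^{-1}(j\bmod5)$ spikes. A safe cut that does this exists if that class lies strictly below all the others.

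For $j\le4$, the later classes are higher because $\varphi$ is non-decreasing. The earlier classes have spiked, so their values are at least $\beta^3>\delta$.

For $j\ge5$, put $G=\sum_{h<\lfloor j/5\rfloor}\beta^{5h}\ge1$. The class whose turn it is has values below $\beta^4G+\delta$. Every other class has spiked more recently and at least as often, so its values are at least $\beta^3G\ge\beta^4G+\delta$.

After $5h$ steps, the values of class $l$ tend to $\omega_l$ as $h\to\infty$. ∎

### A.2 Instructions

We represent the state $l\in\mathbb Z_5$ by the trace $\omega_l$ and use four kinds of instruction.

- **Start** takes the initial trace $0$ to state 4, by Lemma A.1.
- **Rotate** is the cut $q^*$. It sends $l$ to $l-1$.
- **Map** applies a non-decreasing map of $\{0,\dots,4\}$, by Lemma A.1. We list only the states it moves.
- **Test$(l)$**, for a coordinate $j$ and a level $\ell>0$, sends $l$ to $l-1$ if $w_j>\ell$. It changes nothing otherwise.

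We construct Test$(l)$ for $1\le l\le4$. Test$(0)$ is Test$(1)$ conjugated by rotations.

The first step uses $z^t=\ell^{-1}(\theta+R\omega_l)e_j$. Call its spike $b$. In state $l$, equation (1) gives $b=\mathbb I\{w_j>\ell\}$. In any other state we assume nothing about $b$.

From state $h$, the trace is now $\beta\omega_h+b$. This is at most $\omega_3$ if $b=0$ and at least $\omega_4$ if $b=1$. The second step is the cut $(\omega_3+\omega_4)/2$. It emits $1-b$ and leaves the trace
$$\psi(h,b)=\beta^2\omega_h+1-(1-\beta)b .$$
Because $\beta^5>1/2$,
$$\beta^2(\omega_{h+1}-\omega_h)\ \ge\ \frac{\beta^5(1-\beta)}{1-\beta^5}\ >\ 1-\beta\qquad(0\le h\le3).$$
This is the only use of the restriction on the leak. It gives
$$\psi(0,1)<\psi(0,0)<\psi(1,1)<\psi(1,0)<\dots<\psi(4,1)<\psi(4,0).$$
So the map that sends $\psi(l,1)$ to $l-1$ and every other $\psi(h,b)$ to $h$ is non-decreasing. Lemma A.1 completes the test.

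**Error control.** Apart from the first step of a test, the instructions use finitely many words, each at finitely many starting points. None of these depends on $j$, $\ell$ or $n$. By safety we may assume that no cut equals $-\theta/R$. Choose $\eta\in(0,\eta^*]$ so that moving starting points and cuts by at most $\eta$ changes no spike in any of these words.

After every instruction, apply the cut $q^*$ another $5\lceil n/(1-\beta)\rceil$ times. Put $\eta_n=2\eta^*e^{-5n}$, and take $n$ large enough that $\eta_n\le\eta$. An instruction that starts within $\eta_n$ of its nominal trace ends within $2\eta^*$ of its target. By (4), the extra cuts return to the same state and reduce the error to at most $\eta_n$.

By induction, the error is at most $\eta_n$ between instructions, even if every cut is moved by up to $\eta$. A test then acts correctly whenever $|w_j-\ell|>\ell\eta_n/\omega_0$.

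### A.3 Evaluating a CNF list

Test$(3)$ moves state 3 to state 2 when $w_j>\ell$. We also need this move when $w_j\le\ell$. Suppose the state is in $\{1,2,3,4\}$. Run Test$(1)$, Test$(2)$, …, Test$(20)$ on the same $j$ and $\ell$, with indices modulo 5. Insert the map $3\mapsto2$ directly after the third test.

If $w_j\le\ell$, the tests do nothing and only the inserted map acts. If $w_j>\ell$, picture a token on each of the states $1,2,3,4$, with state 0 vacant. Each test moves one token down into the vacancy. After the third test the vacancy is at 3, so the inserted map has no effect. Every four tests lower each token by one, so twenty tests return all tokens to their places.

Thus any literal can control the move $3\mapsto2$ while states $1,2,4$ stay fixed.

Store a bit $f$ as state 1 (true) or state 4 (false). Two rotations followed by $2\mapsto1$ negate it. To replace $f$ by $f\vee G$ for a CNF formula $G$:

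1. Apply $3,4\mapsto2$.
2. For each clause, apply $2\mapsto3$, let each of its literals control $3\mapsto2$, and then apply $3\mapsto4$.
3. Apply $2\mapsto1$.

State 1 is unaffected. From state 4, the run ends in state 1 if every clause holds and in state 4 otherwise.

To evaluate a list, start with $f$ false and process its pairs from last to first. For $(G,1)$ set $f\leftarrow f\vee G$. For $(G,0)$ set $f\leftarrow\neg(\neg f\vee G)$. This takes $O(S)$ instructions and $O(nS)$ steps.

### A.4 Cuts without a bias, and the final spike

Put $W=\theta+\Delta$. In sequence $i$, implement the cut $q$ by
$$z_i^t=\frac{\theta+Rq}{W}\,e_i .$$
If $w_i=W(1-\xi)$, then by (1) this is the cut at $q-\xi(\theta+Rq)/R$. There are finitely many cuts. So we can fix an integer $H\ge1$ such that each moves by at most $\eta$ whenever
$$w_i\in I:=[\,W(1-\beta^H),\,W\,].$$

Sequence $i$ evaluates $F_i$ and ends with the $H+1$ steps $z_i^{T-h}=\beta^{-h}e_i$, for $h=H,\dots,0$. Let $r$ be the trace on entering these steps. We claim that for every $w$,
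$$a_i=\mathbb I\{w_i>\Lambda(r)\},\qquad \Lambda(r):=W-\beta^H(\Delta-Rr)\in I. \tag{5}$$

Here $\Lambda(r)$ is the threshold in (1) after $H$ consecutive spikes, and the thresholds increase along such a run. If $w_i>\Lambda(r)$, every drive $\beta^{-h}w_i$ exceeds its threshold, so $a_i=1$.

Conversely, a drive $g\le\theta+Rr'$ at trace $r'$ is followed by the drive $\beta g\le\theta+R\beta r'$. So one silent step makes all later steps silent. Hence $a_i=1$ implies that all $H+1$ steps spiked, and then $w_i>\Lambda(r)$. This proves (5).

Set $\ell_0=\Lambda(\omega_1)$ and $\ell_1=\Lambda(\omega_4)$. Exclude the event that some coordinate of $w$ is within $\max\{R,\ell_1/\omega_0\}\,\eta_n$ of a level. Its probability is $O(ne^{-5n})\le e^{-n}$. There are two cases.

- If $w_i\notin I$, then (5) gives $a_i=\tau_i$, whatever the earlier steps did.
- If $w_i\in I$, the program runs correctly. By (5), $a_i=\mathbb I\{w_i>\ell_0\}$ when $F_i=1$, and $a_i=\mathbb I\{w_i>\ell_1\}$ when $F_i=0$.

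Both cases agree with the lemma. To equalize the lengths, prefix steps with $z_i^t=-e_i$, which leave the trace at 0 when $w_i\in I$. All coefficients used are non-zero and belong to a finite set determined by the knobs. ∎

## B Proof of Proposition 3.2

Let $\pi_0,\pi_*,\pi_1>0$ be the probabilities of the three types. Put $p=\pi_1+\pi_*/2$ and $b=\lceil36\pi_*^{-2}\ln N\rceil$.

We use Hoeffding's (1963) inequality. The mean of $k$ values in $[0,1]$, drawn independently or without replacement, exceeds its expectation by $x$ with probability at most $e^{-2kx^2}$.

### B.1 The balancing rule

*Intuition.* A short CNF list can count exactly inside blocks of logarithmic size. One partition into blocks fails with inverse polynomial probability. A fixed list of partitions fails only when the overall type frequencies are wrong, which is exponentially unlikely.

Call a set of coordinates *$x$-balanced* if its fractions of types 0 and 1 are at most $\pi_0+x$ and $\pi_1+x$. Fix block sizes in $[b,2b)$ that sum to $N$. An ordered partition of $N$ coordinates with these sizes is *good* if every block is $\pi_*/3$-balanced.

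**Lemma B.1.** *For large $N$ there are partitions $\Pi_1,\dots,\Pi_N$ such that every $\pi_*/6$-balanced assignment of $N$ types makes one of them good.*

*Proof.* Fix such an assignment. A block of a uniformly random partition fails with probability at most $2e^{-\pi_*^2b/18}\le2N^{-2}$. So the partition fails with probability at most $2/N\le1/4$. All of $N$ independent partitions fail with probability at most $4^{-N}$, and there are at most $3^N$ assignments. ∎

Split the first $n$ coordinates into $2J$ *groups* by the value of $v$, in the order
$$1,\,2,\,\dots,\,2^{J-1},\,-2^{J-1},\,\dots,\,-2,\,-1 .$$
In each group, use the first good partition in the list. Number the blocks $B_1,\dots,B_M$ group by group. The size of $B_j$ and the value $\nu_j$ of $v$ on it do not depend on which partitions are used.

Add $M-1$ further coordinates, so that $d\le2n$, and let $\zeta_j=\mathbb I\{\tau_{n+j}=1\}$. Give $B_j$ the *target* $\lfloor p|B_j|\rfloor$, with two adjustments.

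- Add $\sigma$ to the target of $B_1$.
- For each $j<M$ with $\zeta_j=1$, add $\nu_{j+1}/g_j$ to the target of $B_j$ and $-\nu_j/g_j$ to the target of $B_{j+1}$. Here $g_j=\min\{|\nu_j|,|\nu_{j+1}|\}$.

The two numbers in the second adjustment lie in $\{\pm1,\pm2\}$, and one of them is $\pm1$. So each target is within 5 of $p|B_j|$.

The sum of the targets, weighted by $\nu_j$, equals $\sigma$. Indeed, the unadjusted targets cancel between opposite groups, the second adjustment contributes zero, and $\nu_1=1$.

A block $B$ of a good partition has at most $(p-\pi_*/6)|B|$ coordinates of type 1. It has at least $(p+\pi_*/6)|B|$ of type 1 or $*$. Since $\pi_*b/6\ge5$, its target lies between these two counts.

Define $h(\tau)\in\{0,1\}^n$ as follows. Keep the types 0 and 1. In each block, set the lowest-indexed stars to 1 until the target is met, and set the other stars to 0. If a group has no good partition, set all its stars to 0.

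The value $h_i$ is given by a CNF list. For each $\Pi$ in order, it has the two pairs
$$(\Pi\text{ is good and the rule for }\Pi\text{ sets }h_i=1,\ \ 1),\qquad(\Pi\text{ is good},\ \ 0).$$
Each condition is a conjunction of at most $N+1$ constraints on at most $2b+2$ types each. Such a constraint needs one clause for each forbidden assignment, hence at most $3^{2b+2}=N^{O(1)}$ clauses.

Lemma 3.1 now gives a dataset with $T\le n^C$ and $\Pr(a\ne h)\le e^{-n}$. If every group is $\pi_*/6$-balanced, then $v^\top h=\sigma$. Therefore
$$\Pr(v^\top a\ne\sigma)\le4Je^{-\pi_*^2N/18}+e^{-n}\le e^{-c_1N},\qquad c_1:=\pi_*^2/20,$$
for large $N$. This proves (i).

### B.2 There is no other near-relation

*Intuition.* Swapping two types moves a spike within a block, and flipping $\zeta_j$ moves spikes between adjacent blocks. A linear form that barely changes under all these moves must be close to a multiple of $v$.

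Fix $u\in\mathbb R^n$ and let $\delta^2=u^\top\mathbf Ku$. Let $\mathcal T$ be the set of type vectors for which $\Pi_1$ is good in every group and $|u^\top h|\le n\delta$. By the inequalities of Hoeffding and Chebyshev, and since $n\le2N^2$,
$$\Pr(\tau\notin\mathcal T)\le2nN^{-8}+n^{-2}+e^{-n}<\min\{\pi_0,\pi_*,\pi_1\}^2$$
for large $N$. So for any two coordinates, the remaining types can be fixed so that all nine completions lie in $\mathcal T$. From here on, the blocks are those of $\Pi_1$.

*Step 1: within a block.* Let $i,i'$ lie in one block. The completions $(1,0)$ and $(0,1)$ give values of $h$ that differ by $e_i-e_{i'}$. Hence $|u_i-u_{i'}|\le2n\delta$. Let $\bar u_j$ be one entry of $u$ on $B_j$.

*Step 2: between blocks.* Changing $\zeta_j$ from 0 to 1 within $\mathcal T$ changes at most three entries of $h$. The changes sum to $\nu_{j+1}/g_j$ in $B_j$ and to $-\nu_j/g_j$ in $B_{j+1}$. With Step 1, this gives $|\nu_{j+1}\bar u_j-\nu_j\bar u_{j+1}|/g_j\le8n\delta$. Equivalently,
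$$\Big|\frac{\bar u_j}{\nu_j}-\frac{\bar u_{j+1}}{\nu_{j+1}}\Big|\le\frac{8n\delta}{\max\{|\nu_j|,|\nu_{j+1}|\}} .$$

*Step 3: summation.* Let $\chi=\bar u_{M/2}/\nu_{M/2}$. On the path from $j$ to $M/2$, every value of $|\nu|$ is at least $|\nu_j|$. Summing Step 2 along this path gives $|\bar u_j-\chi\nu_j|\le8n^2\delta$. With Step 1, $\|u-\chi v\|_1\le10n^3\delta$.

*Step 4: conclusion.* Let $P=\Pr(v^\top a\ne0)$. Since $v^\top a$ is an integer,
$$|\chi|\sqrt P\le\|\chi\,v^\top a\|_{L^2}\le\delta+10n^3\delta .$$
Thus $\sqrt P\,\|u\|_2\le21n^3\delta\,\|v\|_2$. This holds for every $u$, so $\lambda\ge P/(441n^6\|v\|_2^2)$. Part (ii) follows for $n\ge441$. ∎

## C Proof of Theorem 3.5

*Intuition.* At threshold zero, a very weak input causes a spike only if the last spike is old enough. The time of the last spike can therefore hold a counter. Sequence $i$ uses it to find the rank of $w_i$, and exactly the top $k$ sequences of each class fire at the end.

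Split the coordinates into two classes of size $N=n/2$, labelled $+1$ and $-1$. Put
$$k=\big\lfloor N\big(\Pr(w_1>\beta R)+\pi_R/2\big)\big\rfloor .$$
We may assume $k\ge1$, since otherwise the claimed probability bound exceeds 1. Except with probability $4e^{-\pi_R^2n/4}+n^2e^{-n}$, the following hold in both classes.

- **(E1)** At least $k$ weights exceed $\beta R/2$, and at most $k$ exceed $\beta R$.
- **(E2)** $e^{-n}\le|w_j-w_i|\le e^n$ for all $i\ne j$.

Choose an integer $L=O_\beta(n)$ with $\beta^{L/2-3}<(1-\beta)e^{-n}$. *Slot* $h\ge0$ consists of the steps $hL+1$ and $hL+2$. Unless specified below, $z_i^t=0$, which causes no spike. Slot 0 uses $e_i$ and then $-e_i$, and almost surely contains exactly one spike.

If the last spike before time $t$ was in slot $h'$, then
$$\beta^{t-h'L}\le r^t\le\beta^{t-h'L-3}/(1-\beta).$$
Consider the step $z_i^t=\pm R\beta^{t-h_0L-L/2}(e_j-e_i)$. By (E2) and the choice of $L$, it spikes exactly when $\pm(w_j-w_i)>0$ and $h'\le h_0$. Call this step a *query* with deadline $h_0$.

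**Counting.** Group the slots into rounds of $N$ slots, labelled $0,\dots,N-1$. The initial round has only the spike in slot 0. Then run one round for each $j\ne i$ in the class of $i$. Its slot with label $l$ contains two queries:

- the query for $w_j<w_i$, with deadline at label $l$ of the previous round;
- if $l\ge1$, the query for $w_j>w_i$, with deadline at label $l-1$ of the previous round.

A spike in the current round blocks all its remaining queries. By induction each round has exactly one spike, whose label is the number of $j$ so far with $w_j>w_i$.

**Output.** Add two slots, each querying both signs of one fixed difference $w_j-w_i$. The first has its deadline at label $k-1$ of the last round. It contains a spike exactly when $w_i$ is among the $k$ largest weights of its class. The second has its deadline at the end of the last round. It contains a spike exactly when the first does not. The next step is $z_i^T=e_i$.

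If $w_i$ is among the $k$ largest, then $r^T\le\beta^L/(1-\beta)\le\beta/2$, and (E1) gives $w_i>\beta R/2$. So $a_i=1$. Otherwise $r^T\ge\beta$, and (E1) gives $w_i\le\beta R$. So $a_i=0$.

Each class thus has exactly $k$ final spikes, and $y^\top a=0$. The horizon is $O(N^2L)$. The bound on $\lambda$ is the Rayleigh quotient of $y$. ∎

## D Proof of Theorem 3.6

Fix $v\ne0$ and let $f(w)=v^\top a(w)$, so that $\|f\|_{L^2}^2=v^\top\mathbf Kv$. For $\mu\in\mathbb R^d$ and $t\in\mathbb C$, define
$$E_{t,\mu}(w)=\exp\big(t\langle\mu,w\rangle-t^2\|\mu\|^2/2\big).$$
Gaussian integration gives
$$\mathbb EE_{t,\mu}=1,\qquad \mathbb E|E_{t,\mu}|=e^{(\operatorname{Im}t)^2\|\mu\|^2/2},\qquad \|E_{t,\mu}\|_{L^2}=e^{|t|^2\|\mu\|^2/2}. \tag{6}$$
The function $E_{1,\mu}$ is the density of $w+\mu$ relative to $w$.

### D.1 Any horizon

*Intuition.* Shifting a drive by $\Delta$ overrides the reset. Doing so for $n$ orthonormal drives costs a factor $e^{O(\Delta^2n)}$.

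Let $\|v\|_2=1$ and $b_i=\mathbb I\{\langle z_i^T,w\rangle>\theta\}$. The $b_i$ are independent with mean $p_\theta$. Put $\mu_\pm=\Delta\sum_{i:\,\pm v_i>0}z_i^T$. By (2),
$$f(w+\mu_-)\le v^\top b\le f(w+\mu_+).$$
Cauchy–Schwarz and (6) then give $\mathbb E|v^\top b|\le2e^{\Delta^2n/2}\|f\|_{L^2}$.

Let $b'$ be an independent copy of $b$. Each $b_i-b_i'$ is a uniform sign $\epsilon_i$ times an independent Bernoulli variable of mean $2p_\theta(1-p_\theta)$. The inequalities of Jensen and Khintchine give
$$\mathbb E|v^\top b|\ge\tfrac12\mathbb E|v^\top(b-b')|\ge p_\theta(1-p_\theta)\,\mathbb E\Big|\sum_iv_i\epsilon_i\Big|\ge\frac{p_\theta(1-p_\theta)}{\sqrt3}.$$
Comparing the two bounds proves (a).

### D.2 Sequences of low rank

*Intuition.* A random shift of mean zero can override most resets and still be short inside the span of any one sequence. The mean of $f$ along this shift is then an analytic function of moderate size on a strip. It is large at $1$, so it cannot be very small near $0$.

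Normalize $\|v\|_1=1$. Changing the sign of $v$ if necessary, assume its positive entries sum to at least $1/2$. Let $\epsilon_i=1$ if $v_i>0$ and $\epsilon_i=-1$ otherwise.

Put $B=\theta+\Delta+2$. Let $\xi_1,\dots,\xi_n$ be independent, equal to $B$ with probability $7/8$ and to $-7B$ otherwise. They have mean zero. Set $\mu=\sum_i\epsilon_i\xi_iz_i^T$, and define the entire function
$$\phi(t)=\mathbb E_\mu\mathbb E_w\big[f(w)E_{t,\mu}(w)\big].$$
Let $h=1/(8B)$.

*Step 1: the value at 1.* With probability at least $5/6$, we have $\xi_i=B$ and $\epsilon_i\langle z_i^T,w\rangle>-2$. By (2), $a_i(w+\mu)=\mathbb I\{v_i>0\}$ on this event. Hence
$$\phi(1)=\mathbb Ef(w+\mu)\ge\tfrac56\cdot\tfrac12-\tfrac16\cdot\tfrac12=\tfrac13 .$$

*Step 2: a small disc.* We have $\|\mu\|^2\le49B^2n$. By (6), $|\phi(t)|\le2\|f\|_{L^2}$ for $|t|\le h/(2\sqrt n)$.

*Step 3: a strip.* Let $P_i$ project onto the span of sequence $i$. The spike $a_i$ depends only on $P_iw$. Integrating out the rest of $w$ gives $\mathbb E_w[a_iE_{t,\mu}]=\mathbb E_w[a_iE_{t,P_i\mu}]$. By (6), its modulus is at most $e^{s^2\|P_i\mu\|^2/2}$, where $s=\operatorname{Im}t$.

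Let $g\sim N(0,I_d)$. Hoeffding's lemma gives $\mathbb Ee^{x\xi_j}\le e^{8B^2x^2}$. With Bessel's inequality, for $|s|\le h$,
$$\mathbb E_\mu e^{s^2\|P_i\mu\|^2/2}=\mathbb E_g\mathbb E_\mu e^{s\langle P_ig,\mu\rangle}\le\mathbb E_ge^{8B^2s^2\|P_ig\|^2}\le(1-16B^2s^2)^{-k/2}\le2^k .$$
Since $\|v\|_1=1$, we get $|\phi|\le2^k$ on the strip $|\operatorname{Im}t|\le h$.

*Step 4: continuation.* Let $\Psi=2^{-k}\phi$. It is bounded by 1 on the strip, and by $\|f\|_{L^2}\le1$ on the disc of Step 2. Hadamard's three-circles theorem states that the logarithm of the maximum modulus on a circle is convex in the logarithm of the radius. With radii $h/(2\sqrt n)$, $h/2$ and $h$, it gives
$$|\Psi(t)|\le\|f\|_{L^2}^{\,1/\log_2(2\sqrt n)}\qquad(|t|\le h/2).$$

Suppose $|\Psi|\le\delta$ on the disc of radius $h/2$ about a real point $x$. This disc contains the disc of radius $h/4$ about $x+h/4$. The theorem with radii $h/4$, $h/2$ and $h$ gives $|\Psi|\le\sqrt\delta$ on the disc of radius $h/2$ about $x+h/4$.

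After $Q=\lceil4/h\rceil$ such moves the disc contains 1. By Step 1,
$$2^{-k-2}\le\Psi(1)\le\|f\|_{L^2}^{\,2^{-Q}/\log_2(2\sqrt n)}.$$
Thus $v^\top\mathbf Kv\ge(4n)^{-2^Q(k+2)}$. Since $\|v\|_2\le1$, this proves (b) with $C=9\cdot2^Q$. ∎

## E Limitations

The examples are worst-case data built for given knobs. They rely on exact agreement between parts of different sequences, and they do not show that sampling fails on random or natural data. The constants in Theorems 3.3, 3.4 and 3.6(b) are not optimized, and the degrees of the polynomials are very large.

The results concern one hidden layer with subtractive reset, no lateral weights and a readout of the final spike. We do not settle leaks $\beta\le2^{-1/5}$ at positive threshold, or the kernel of the two-layer subnetworks of Udupi et al. The dependence on the horizon is also not determined exactly. At threshold zero, $\lambda\le e^{-\Omega(n)}$ requires $T=\Omega(n/\log n)$ and is attained with $T=O(n^3)$.
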